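# The price of compressed labeling: nearly optimal regret bounds for multi-label learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Compressed labeling (CL) replaces $k$ labels by the signs of $m\ll k$ linear projections and trains one binary classifier per sign. Its inventors asked how the regret of these classifiers is transformed into multi-label regret. We answer this question for the Hamming loss, assuming only that each instance has at most $s$ labels in expectation. Gaussian signs can leave almost twice the Bayes risk even with optimal classifiers, unless $m$ is exponential in $k$. We construct other projections, and a peeling decoder, whose risk is at most $1+\varepsilon$ times the Bayes risk plus a term linear in the binary regret. The number of classifiers is $\tilde O(s/\varepsilon)$ for any given distribution, and $\tilde O(s/\varepsilon^2)$ for all distributions at once. Both numbers are optimal up to logarithmic factors until they reach $k$. The first cannot be improved by arbitrary binary problems fitted to the distribution. The second cannot be improved even by exact regression on an arbitrary nonlinear label embedding. To prove this, we linearize nonlinear embeddings and determine the approximate rank of the set-intersection matrix up to logarithmic factors.

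**Keywords** Multi-label prediction · Label compression · Regret transform · Binary classification · Approximate rank · Pisier's inequality

## 1 Introduction

In tagging and annotation problems, an instance receives a few labels out of a very large collection. Binary relevance (BR) trains one classifier for each of the $k$ labels. If these classifiers are optimal, BR attains the Bayes risk $R^*$ of the Hamming loss. Its cost is the number of classifiers.

Zhou et al. (2012) proposed compressed labeling (CL) to reduce this cost. CL turns the label matrix $Y$ into $\operatorname{sign}(YA)$, with $A$ Gaussian, and learns each new label by an ordinary binary classifier. Their analysis concerns recovery from the correct signs of one label vector. They left the effect of classification error and regret to future work.

When labels are random given the features, this is a different problem. Each optimal classifier reports the more likely value of its own bit, and together these bits need not encode any label vector.

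### 1.1 Three questions

*The question of regret* Do nearly optimal classifiers for the compressed labels give a nearly optimal multi-label predictor? We want a guarantee that allows arbitrary dependence between labels and dense vectors of conditional probabilities.

*The question of length* How many classifiers are needed to come within a factor $1+\varepsilon$ of $R^*$? Such a guarantee is demanding on easy problems. For instance, it requires exact recovery when $R^*=0$.

*The question of the encoder* Signs of linear projections are a very restricted encoding. Could nonlinear functions of the labels, or real-valued targets, compress substantially better?

### 1.2 Previous works

*Output codes* Error-correcting output codes (Dietterich and Bakiri 1995) bound the final error by the binary errors, but can be inconsistent on noisy problems. Langford and Beygelzimer (2005) restore consistency through probability estimation, and Beygelzimer et al. (2009) through adaptively trained tournaments.

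*Regression on embeddings* Hsu et al. (2009) regress on linear projections of the labels. Their regret bound is for squared error, and has an additive term measuring how far $\mathbb E[Y\mid x]$ is from sparse. Zhang and Scott (2023) bound the excess risk of label embedding in terms of coherence. Other methods learn the embedding (Tai and Lin 2012).

*Pooled labels* Bloom filters (Cissé et al. 2013) and group testing (Ubaru and Mazumdar 2017; Ubaru et al. 2020) use disjunctions of labels as binary targets. Their guarantees concern recovery of the realized labelset in the presence of wrong bits. They do not give a $1+\varepsilon$ comparison with the Bayes risk.

*Lower bounds* Nelson et al. (2014) prove an $\Omega(s/\varepsilon^2)$ bound for deterministic sparse recovery from *linear* sketches. Alon (2009) bounds the approximate rank of the identity matrix, which corresponds to $s=1$. To our knowledge, the product $s/\varepsilon^2$ has not been obtained for the Hamming regret of nonlinear embeddings.

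### 1.3 The proposed method

Our method, counting CL, places the labels in random pools of several sizes. A compressed label says whether a pool contains at least $\ell$ true labels. This is the sign of a linear projection once a constant coordinate is appended to the label vector. The decoder forms a short list of candidates and then settles them by majority votes.

If the classifiers have average regret $\bar r$, the resulting predictor satisfies

$$R(\hat y)\le(1+\varepsilon)R^*+O\!\left(\varepsilon^{-1}s\log 2s\right)\bar r .$$

Table 1 gives the lengths. The tilde hides factors polylogarithmic in $k$.

**Table 1** Number of compressed labels needed for the factor $1+\varepsilon$, where $\varepsilon\le 1/16$

| Guarantee | Counting CL | Lower bound | The lower bound allows |
|---|---|---|---|
| A given distribution | $O(\varepsilon^{-1}s\log k\log^2 2s)$ | $\tilde\Omega(\min\{k,s/\varepsilon\})$ | any binary problems, chosen with knowledge of the distribution |
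| All distributions at once | $O(\varepsilon^{-2}s\log k\log^2 2s)$ | $\tilde\Omega(\min\{k,s/\varepsilon^2\})$ | exact regression on any nonlinear embedding |

Section 2 explains why Gaussian signs fail and constructs the new labels. Section 3 gives the decoder and its regret bound. Section 4 proves the lower bounds. Sections 5 and 6 discuss the results and their limits.

## 2 Compressed labeling via pool counts

### 2.1 Risk and regret

We identify vectors in $\{0,1\}^k$ with subsets of $[k]$, called labelsets. Throughout, $k\ge2$ and $1\le s\le k$ are integers. A distribution of $(X,Y)$ is *$s$-sparse* if $\mathbb E[\,|Y|\mid X]\le s$ almost surely. The distributions in our lower bounds satisfy $|Y|\le s$ always.

The Hamming risk of a predictor is $R(\hat y)=\mathbb E|\hat y(X)\triangle Y|$, and its minimum is $R^*$. For a fixed instance $x$, put

$$p_i=\Pr(Y_i=1\mid x),\qquad q_i=\min(p_i,1-p_i),\qquad g_i=1-2q_i .$$

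The labelset $y^*=\{i:p_i>1/2\}$ is optimal, with conditional risk $R_x=\sum_iq_i$. Predicting $\hat y$ instead costs an additional $\sum_{i\in\hat y\triangle y^*}g_i$.

The regret of a binary classifier is its error probability minus the least possible one. For a target $z$, it is the expectation over $x$ of the conditional regret

$$\max\{0,\ 2\Pr(z\ne h(x)\mid x)-1\}. \tag{1}$$

### 2.2 The cost of balanced labels

Zhou et al. chose Gaussian projections partly because they give balanced labels. Balance, however, makes many unlikely labels cancel each other.

**Proposition 1** (Balanced labels lose a factor of two) *Let $k\ge3$ and $0<\theta\le1/2$. There is a $1$-sparse distribution with the following property. Suppose the labels $z_1(Y),\dots,z_m(Y)\in\{-1,1\}$ satisfy*

$$\Big|\frac1{k-1}\sum_{i=2}^kz_j(\{i\})\Big|\le\theta\quad\text{for all }j. \tag{2}$$

*Then every decoder of the optimal classifiers has risk at least $2(1-\theta)R^*$. Gaussian signs satisfy (2) with probability at least $1-2me^{-(k-1)\theta^2/2}$.*

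*Proof* Let $X$ be a fair bit. If $X=0$, let $Y=\{1\}$. If $X=1$, let $Y=\{1\}$ with probability $\theta$, and otherwise let $Y$ be a uniformly chosen other singleton. Then $R^*=1/2$.

Since $\theta>(1-\theta)\theta$, condition (2) makes the optimal $j$th classifier answer $z_j(\{1\})$ on both instances. The prediction is therefore constant, and the best constant prediction has risk $1-\theta$.

For Gaussian signs the values $z_j(\{i\})$ are independent fair signs, so the last claim follows from Hoeffding's inequality. □

### 2.3 Counting labels

Fix $1/k\le\varepsilon\le1$. Let $J_0$ be the power of two with $32s\le J_0<64s$. The *levels* are $J=J_0,J_0/2,\dots,1$, and their number is $L=1+\log_2J_0\ge6$. The code has two versions:

$$\text{(a)}\quad\eta=\frac1{64L},\qquad\qquad\text{(b)}\quad\eta=\frac{\varepsilon}{64L}.$$

In both, set

$$\Lambda=\lceil512L/\varepsilon\rceil,\qquad t=8\lceil\eta^{-1}\ln 2k\rceil,\qquad T_J=\lceil8\eta J_0/J\rceil .$$

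**Algorithm 1** Training of counting CL

1. For each level $J$, draw $t$ partitions of $[k]$ into $\Lambda J$ pools. All assignments of labels to pools are independent and uniform.
2. For each pool $b$ of level $J$ and each $1\le\ell\le T_J$, form the label $z_{b,\ell}=\mathbf 1\{|Y\cap b|\ge\ell\}$.
3. Train a binary classifier $h_{b,\ell}$ for each of these labels.

Pools in different partitions count as different pools. Lower levels have fewer pools and more thresholds per pool. The total length is

$$m=t\Lambda\sum_JJT_J\le t\Lambda(2J_0+8\eta LJ_0)\le3t\Lambda J_0. \tag{3}$$

### 2.4 Collisions between labels

For $V\subseteq S\subseteq[k]$, define

$$c_J(V,S)=\sum_{b:\ b\cap V\ne\emptyset}\big(|b\cap S|-1\big),$$

where $b$ ranges over the pools of level $J$. The next lemma is a variant of the expansion property of random bipartite graphs. Only the size of $V$ is restricted.

**Lemma 1** *With probability at least $1-1/(2k)$,*

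$$c_J(V,S)\le\eta t|S|\quad\text{for all levels }J\text{ and all }V\subseteq S\subseteq[k]\text{ with }|V|\le J. \tag{4}$$

*Proof* Fix $J,V,S$ with $|S|=n\ge1$. In each partition, reveal the pools of $V$ one label at a time, and then those of $S\setminus V$. The quantity $c_J(V,S)$ counts the steps at which a label joins a pool already containing a label of $V$.

Given the past, each of the $tn$ steps does so with probability at most $1/\Lambda\le\eta/8$. Hence $\mathbb Ee^{c_J(V,S)}\le e^{\eta tn/4}$, and

$$\Pr\big(c_J(V,S)>\eta tn\big)\le e^{-3\eta tn/4}\le(2k)^{-6n}.$$

There are at most $(2k)^n$ pairs $(V,S)$ and $L\le8k$ levels. A union bound over these and over $n$ proves the claim. □

**Lemma 2** *Assume (4). Let $V\subseteq S$, $|V|\le J$, and $g_j\ge0$ for $j\in S$. For each pool $b$ of level $J$ meeting $V$, let $i_b$ maximize $g$ on $b\cap V$. Then*

$$\sum_{b:\ b\cap V\ne\emptyset}\ \sum_{j\in(b\cap S)\setminus\{i_b\}}\min(g_{i_b},g_j)\le\eta t\sum_{j\in S}g_j .$$

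*Proof* Let $V_\tau$ and $S_\tau$ consist of the elements of $V$ and $S$ with weight above $\tau$. The left side equals $\int_0^\infty c_J(V_\tau,S_\tau)\,d\tau$. Apply (4) under the integral. □

## 3 Recovery algorithm and regret bound

### 3.1 Screening and peeling

Suppose all labels in a pool except $i$ have been settled, and $\ell-1$ of them are predicted present. Then $h_{b,\ell}(x)$ serves as a vote on label $i$. Algorithm 2 schedules such votes so that the required thresholds are available.

Peeling by pools with a single unresolved element is familiar from expander codes and sparse recovery (Sipser and Spielman 1996; Indyk and Ružić 2008). Kowalski and Pajak (2021) use halving levels with capped counts in noiseless group testing. Here the counts are random, and the decoder sees only imperfect predictions about them.

**Algorithm 2** Prediction of counting CL at $x$

1. Call $i$ a *candidate* if $h_{b,1}(x)=1$ for at least $t/2$ of the pools of level $J_0$ containing $i$. Let $C$ be the set of candidates. If $|C|>J_0$, return $\emptyset$.
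2. Put $\hat y=\emptyset$ and $U=C$. Labels outside $U$ are *settled*.
3. For $J=J_0,J_0/2,\dots,1$:
   - A pool $b$ of level $J$ is *usable* for $i$ if $b\cap U=\{i\}$ and $|b\cap C|\le T_J$. Its vote is $h_{b,\ell}(x)$, where $\ell=1+|b\cap\hat y|$.
   - Simultaneously settle every $i\in U$ with at least $t/2$ usable pools. Remove it from $U$, and add it to $\hat y$ if most of its votes are $1$.
4. Return $\hat y$.

The votes are defined, since $\ell\le|b\cap C|\le T_J$. Apart from classifier evaluations, the algorithm takes $O(t(k+sL))$ operations.

**Lemma 3** *Assume (4) and $|C|\le J_0$. Then $|U|\le J$ at the start of level $J$, and all labels are eventually settled.*

*Proof* Suppose $|U|\le J$, and count the unusable pairs $(i,b)$ with $i\in b\cap U$. At most $2c_J(U,U)\le2\eta tJ\le tJ/8$ of them have $|b\cap U|\ge2$. The rest involve distinct pools with $|b\cap C|-1\ge T_J$, so their number is at most

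$$c_J(U,C)/T_J\le\eta tJ_0/T_J\le tJ/8 .$$

A label left in $U$ belongs to more than $t/2$ unusable pairs. Thus at most $J/2$ labels remain, and none remain after level $1$. □

### 3.2 Regret bound

A wrong vote has three possible causes: classifier regret, randomness of the other labels in the pool, and earlier mistakes of the decoder. Lemma 4 shows that the third cause can be absorbed. Lemma 5 controls the second for all distributions. Theorem 1 then improves this control for a given distribution.

Fix $x$ with $\sum_ip_i\le s$, and assume (4). Let $\rho$ be the sum of the conditional regrets (1) of all $m$ classifiers. Put

$$W=\hat y\triangle y^*,\qquad G=\sum_{i\in W}g_i,\qquad\nu(b,i)=\sum_{j\in b\setminus\{i\}}q_j .$$

Thus $G$ is the conditional excess risk.

Let $W_J$ be the set of wrong labels settled at level $J$. By Lemma 3, $|W_J|\le J$. Each $i\in W_J$ has at least $t/4$ usable pools voting against $y_i^*$. Let $B_i$ consist of the $t/8$ of these with the smallest $\nu(b,i)$, and define

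$$N=\sum_J\sum_{i\in W_J}\sum_{b\in B_i}\nu(b,i).$$

If the algorithm stops in step 1, set $N=0$.

**Lemma 4** *We have $G\le16\rho/t+64N/(3t)$.*

*Proof* First suppose the algorithm stops in step 1. Choose a set $V$ of $J_0$ candidates. The number of top-level pools with $h_{b,1}(x)=1$ is at least

$$tJ_0/2-c_{J_0}(V,V)\ge tJ_0/4\ge8st .$$

On this level $\sum_b\Pr(z_{b,1}=1\mid x)\le st$, so at most $4st$ pools have probability above $1/4$. Hence at least $4st$ classifiers have conditional regret at least $1/2$. Therefore $G\le s\le\rho/t$.

Now suppose $|C|\le J_0$. Let $W_0=y^*\setminus C$, so that $W$ is the disjoint union of $W_0$ and the sets $W_J$. Write $G_0$ and $G_J$ for their total $g$-weights.

We have $|W_0|\le2s\le J_0$. Each $i\in W_0$ lies in more than $t/2$ top-level pools with $h_{b,1}(x)=0$. Such a classifier has conditional regret at least $\max_{j\in b\cap W_0}g_j$, since $\Pr(z_{b,1}=1\mid x)\ge p_j$ for $j\in b$. Lemma 2 with $V=S=W_0$ gives $tG_0/2\le\rho+\eta tG_0$. Hence

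$$G_0\le4\rho/t. \tag{5}$$

Next take $i\in W_J$ and $b\in B_i$. Let $\rho_b$ be the conditional regret of the classifier $h_{b,\ell}$ that cast the vote. All other labels in $b$ already had their final values, so $z_{b,\ell}=Y_i$ whenever $Y$ agrees with $\hat y$ on $b\setminus\{i\}$. Moreover,

$$\Pr(Y_j\ne\hat y_j\mid x)=q_j+g_j\mathbf 1\{j\in W\}.$$

The vote differs from $y_i^*$. A union bound and (1) therefore yield

$$\rho_b\ge g_i-2\nu(b,i)-2\sum_{j\in(b\cap W)\setminus\{i\}}g_j .$$

It follows that

$$g_i\le\rho_b+2\nu(b,i)+2\sum_{j\in(b\cap W)\setminus\{i\}}\min(g_i,g_j). \tag{6}$$

Indeed, (6) is trivial if some $g_j$ in the sum exceeds $g_i$, and is the preceding inequality otherwise.

The sets $B_i$ are disjoint, and a pool in $B_i$ meets $W_J$ only in $i$. Sum (6) over $i\in W_J$ and $b\in B_i$, apply Lemma 2 with $V=W_J$ and $S=W$, and then sum over levels. This gives

$$\frac t8\sum_JG_J\le\rho+2N+2\eta tLG .$$

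With (5) and $16\eta L\le1/4$, we obtain $G\le12\rho/t+16N/t+G/4$. Rearranging proves the lemma. □

**Lemma 5** *We have $G\le17\rho/t+64\eta LR_x$.*

*Proof* Draw $Y$ given $x$, and let $S=W_J\cup(Y\triangle y^*)$. For $i\in W_J$ and $b\in B_i$ we have $\nu(b,i)\le\mathbb E(|b\cap S|-1)$. So level $J$ contributes to $N$ at most

$$\mathbb E\,c_J(W_J,S)\le\eta t(|W_J|+R_x).$$

Since $g_i+2q_i=1$, we have $|W|\le G+2R_x$. Thus $N\le\eta t\big(G+(L+2)R_x\big)$. Substituting in Lemma 4, and using $L\ge6$ and $\eta\le1/(64L)$, gives

$$G\le16\rho/t+G/18+\tfrac49\cdot64\eta LR_x ,$$

which implies the claim. □

**Theorem 1** (Regret bound of counting CL) *Let $\bar r$ be the average regret of the $m$ classifiers. Consider the inequality*

$$R(\hat y)\le(1+\varepsilon)R^*+\frac{17m}{t}\,\bar r,\qquad\text{where }\ \frac mt=O(\varepsilon^{-1}s\log2s). \tag{7}$$

*(a) Version (a) has $m=O(\varepsilon^{-1}s\log k\log^22s)$. For each $s$-sparse distribution, with probability at least $1-1/k$ over the code, (7) holds for all choices of classifiers.*

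*(b) Version (b) has $m=O(\varepsilon^{-2}s\log k\log^22s)$. With probability at least $1-1/k$ over the code, (7) holds for all $s$-sparse distributions and all choices of classifiers.*

*Proof* The bounds on $m$ and $m/t$ follow from (3). Also $\mathbb E\rho=m\bar r$ and $\mathbb ER_X=R^*$. In version (b), $64\eta L=\varepsilon$, so Lemmas 1 and 5 give (7).

For version (a), call $x$ *quiet* if, for every label $i$ and level $J$, fewer than $t/8$ of the pools containing $i$ satisfy $\nu(b,i)>64R_x/(\Lambda J)$. This property does not involve the classifiers.

We bound its failure probability as for the count-min sketch (Cormode and Muthukrishnan 2005). In one partition, $\nu(b,i)$ has mean at most $R_x/(\Lambda J)$, so it exceeds the stated value with probability at most $1/64$. The partitions are independent. Hence a fixed $x$ fails to be quiet with probability at most

$$kL\exp\big((e-1)t/64-t/8\big)\le kLe^{-t/11}\le\frac1{4k^2}\le\frac{\varepsilon}{4k}.$$

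By Fubini's theorem and Markov's inequality, with probability at least $1-1/(2k)$ over the code,

$$\mathbb E\big[R_X\mathbf 1\{X\text{ is not quiet}\}\big]\le\varepsilon R^*/2. \tag{8}$$

Assume (4) and (8). If $x$ is quiet, then every pool in $B_i$, for $i\in W_J$, has $\nu(b,i)\le64R_x/(\Lambda J)$. Since $|W_J|\le J$,

$$N\le8tLR_x/\Lambda\le\varepsilon tR_x/64 .$$

Lemma 4 now gives $G\le16\rho/t+\varepsilon R_x/3$. For any other $x$, Lemma 5 gives $G\le17\rho/t+R_x$. Taking expectations and using (8) proves (7). □

## 4 Limits of label compression

We now allow much more general methods. A *binary scheme* of length $m$ consists of arbitrary real functions $f_1,\dots,f_m$ of the labelset and an arbitrary decoder $\Psi$ from $\{0,1\}^m$ to labelsets. The value $f_j(y)$ is the cost of answering $0$ minus the cost of answering $1$ in the $j$th problem. This covers ordinary labels, randomized labels and importance weights.

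The *ideal predictor* of the scheme applies $\Psi$ to the bits $\mathbf 1\{\mathbb E[f_j(Y)\mid x]>0\}$. These bits have zero regret, so any bound of the form (7) must cover them.

A *regression scheme* gives its decoder the entire vector $\mathbb E[f(Y)\mid x]\in\mathbb R^m$. Binary schemes are a special case.

### 4.1 Codes fitted to the distribution

**Theorem 2** (Lower bound for a given distribution) *Let $n\ge1$ be an integer with $ns\le k$. There is a distribution with $|Y|\le s$ and $R^*>0$ on which every binary scheme of length*

$$m\le\frac{ns}{8\ln(n+1)}$$

*has ideal risk at least $\big(1+\frac1{8n}\big)R^*$.*

*Proof* Take $n$ disjoint groups of $s$ labels. Let $X=(a,\sigma)$, where $a$ is a uniform group and $\sigma$ is an independent uniform subset of the $ns$ labels. Given $X$, generate $Y$ as follows:

- with probability $1/2$, intersect $\sigma$ with a fresh uniform group;
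- with probability $1/2-1/(4n)$, take all of group $a$;
- otherwise take $\emptyset$.

A label $i$ in group $a$ has $p_i=1/2+(2\sigma_i-1)/(4n)$. Its optimal prediction is $\sigma_i$, and $g_i=1/(2n)$. Clearly $0<R^*\le s$.

The mean $\mathbb E[f_j(Y)\mid a,\sigma]$ is a function of $\sigma$ plus a function of $a$. As $\sigma$ varies, the list of optimal $j$th bits for $a=1,\dots,n$ therefore takes at most $n+1$ values.

Define $\hat\sigma$ by using, on each group $a$, the prediction made at $(a,\sigma)$. Then $\hat\sigma$ takes at most $(n+1)^m$ values. For a fixed set $\tau$, the variable $ns/2-|\sigma\triangle\tau|$ is subgaussian with variance proxy $ns/4$. The maximal inequality gives

$$\mathbb E|\sigma\triangle\hat\sigma|\ge\frac{ns}2-\sqrt{\frac{ns\,m\ln(n+1)}2}\ge\frac{ns}4 .$$

So the excess risk is at least $\frac1n\cdot\frac{ns}4\cdot\frac1{2n}=\frac s{8n}$. □

### 4.2 Confusable distributions

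The uniform lower bound has three steps. Lemma 6 turns a good scheme into a low-rank approximation of the set-intersection matrix. Lemma 7 replaces the factors of this approximation by linear maps. Theorem 3 then shows that these maps cannot be accurate.

Let $\mathcal Y$ be the family of subsets of $[n]$ of size at most $s$, where $s\le n\le k$.

**Lemma 6** *For every regression scheme of length $m$, there is a number $\Delta\ge0$ with the following properties.*

1. *Some matrix $F$ of rank at most $m+1$ satisfies $\big|F(S,y)-|S\cap y|\big|\le\Delta$ for all $S,y\in\mathcal Y$.*
2. *If $\Delta>0$, then on some distribution with $Y\in\mathcal Y$ and $0<R^*\le s$, the ideal predictor has excess risk at least $\Delta/2$.*

*Proof* Let $\mathcal F\subseteq\mathbb R^{\mathcal Y}$ be the span of $1,f_1,\dots,f_m$. Let $\Delta$ be the largest, over $S\in\mathcal Y$, of the uniform distances from the function $y\mapsto|S\cap y|$ to $\mathcal F$. The best approximations form the rows of $F$.

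Suppose $\Delta>0$. By duality there are $S\in\mathcal Y$ and $v\perp\mathcal F$ with $\|v\|_1=1$ and $\sum_yv_y|S\cap y|=\Delta$. Since $v\perp1$, twice its positive and negative parts are probability distributions $P^+$ and $P^-$. They give $f$ the same mean, and their marginals satisfy

$$\sum_{i\in S}(p_i^+-p_i^-)=2\Delta .$$

Let $P^0$ include each $i\in S$ independently with probability $1-(p_i^++p_i^-)/2$, and no other label. Let $X$ be a fair sign, and let $Y$ given $X=\pm$ have law $(P^\pm+P^0)/2$.

The decoder receives the same input on both instances. Yet the marginal of $i\in S$ is $1/2\pm(p_i^+-p_i^-)/4$. On one of the two instances, label $i$ therefore contributes excess risk $|p_i^+-p_i^-|/2$. Averaging over $X$ gives at least $\Delta/2$. These marginals lie in $[1/4,3/4]$, so $R^*>0$. □

### 4.3 Linearization of nonlinear embeddings

The next lemma is a version, for general product measures, of Pisier's bound on the Rademacher projection (Pisier 1980, 1982; see also Maurey 2003). We use the known method of polynomial truncation. What matters here is that the bound does not deteriorate for very biased coordinates.

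**Lemma 7** *Let $\xi_1,\dots,\xi_n$ be independent variables with finitely many values. Let $\Gamma(\xi)$ take values in a normed space of dimension at most $D$, where $D\ge2$. Put*

$$\Gamma_1=\sum_i\big(\mathbb E[\Gamma\mid\xi_i]-\mathbb E\Gamma\big),\qquad\|\Gamma\|_{L_2}=(\mathbb E\|\Gamma\|^2)^{1/2}.$$

*Then $\|\Gamma_1\|_{L_2}\le8\lceil\log_2\sqrt D\rceil^2\,\|\Gamma\|_{L_2}$.*

*Proof* Normalize $\|\Gamma\|_{L_2}=1$, and let $\Gamma=\sum_j\Gamma_j$ be the Hoeffding decomposition by degree. For $0\le\lambda\le1$,

$$\sum_j\lambda^j\Gamma_j=\sum_{I\subseteq[n]}\lambda^{|I|}(1-\lambda)^{n-|I|}\,\mathbb E[\Gamma\mid\xi_I].$$

This is an average of conditional expectations, so its norm is at most $1$.

By John's theorem, the given norm is within a factor $\sqrt D$ of a Euclidean norm. In the latter the $\Gamma_j$ are orthogonal. Hence $\|\Gamma_j\|_{L_2}\le\sqrt D$.

Let $r=\lceil\log_2\sqrt D\rceil$. On $[0,1/2]$, the polynomial $\sum_{j\le r}\lambda^j\Gamma_j$ has norm at most $1+2^{-r}\sqrt D\le2$. Markov's polynomial inequality bounds the derivative of a real polynomial of degree at most $r$ on this interval by $4r^2$ times its maximum modulus. Apply it at $\lambda=0$, after composing with a norming functional for $\Gamma_1$. □

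We also need a standard estimate for random submatrices, of the type in Tropp (2008). From now on, $A\lesssim B$ means that $A$ is at most an absolute constant times $B$. Matrix norms are operator norms.

**Lemma 8** *Let $n\ge2$ and $0<p\le1$. Let $Z$ be an $n\times n$ matrix whose rows and columns have length at most $1$, with $|Z_{ij}|\le\sqrt p$ and $\|Z\|\le2/\sqrt p$. Let $\Sigma,\Sigma'$ be independent diagonal matrices with independent Bernoulli$(p)$ entries. Then*

$$\mathbb E\|\Sigma Z\Sigma'\|^2\lesssim p\ln^2n .$$

*Proof* For independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le M$, the matrix Chernoff inequality (Tropp 2015, Theorem 5.1.1) gives

$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+M\ln n .$$

Applied to the outer products of the selected rows, it gives $\mathbb E\|\Sigma Z\|^2\le8+\ln n$.

Let $\mu$ be the largest squared column length of $\Sigma Z$. Applied to the matrices $\Sigma_{ii}\operatorname{diag}(Z_{i1}^2,\dots,Z_{in}^2)$, the inequality gives $\mathbb E\mu\le p(2+\ln n)$.

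Finally, condition on $\Sigma$ and apply it to the selected columns:

$$\mathbb E_{\Sigma'}\|\Sigma Z\Sigma'\|^2\le2p\|\Sigma Z\|^2+\mu\ln n .$$

Averaging over $\Sigma$ proves the claim. □

### 4.4 The uniform lower bound

**Theorem 3** (Approximate rank of set intersection) *There is an absolute constant $c>0$ such that, for $n\ge\max(s,4)$, every matrix $F$ of rank at most $n/2$ satisfies*

$$\max_{S,y\in\mathcal Y}\big|F(S,y)-|S\cap y|\big|\ge\frac{c\,s}{\ln^6n}\sqrt{\frac sn}.$$

*Proof* Call the maximum $\Delta$, and put $p=s/n$. Write $F(S,y)=\langle u(S),w(y)\rangle$ with vectors in $\mathbb R^d$, where $d\le n/2$.

*Step 1: linearization.* In $\mathbb R^{n+d}$, let $K$ be the convex hull of the vectors $\pm(S,u(S))$. Let $K'$ be that of the vectors $\pm(y,-w(y))$. Each is the unit ball of a norm on its span, and by bilinearity

$$|\langle v,v'\rangle|\le\Delta\|v\|_K\|v'\|_{K'}. \tag{9}$$

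Let $\xi\in\{0,\pm1\}^n$ have independent coordinates, equal to each of $1$ and $-1$ with probability $p/2$. Cut its positive support, in increasing order, into sets of size $s$ and at most one smaller set. Do the same for its negative support. Let $\Gamma(\xi)$ be the sum of $(S,u(S))$ over the positive pieces minus the sum over the negative pieces.

The first $n$ coordinates of $\Gamma(\xi)$ equal $\xi$, and

$$\mathbb E\|\Gamma(\xi)\|_K^2\le\mathbb E(\|\xi\|_1/s+2)^2\le10 .$$

Since $\Gamma$ is odd, $\mathbb E[\Gamma\mid\xi_i]$ is an odd function on $\{0,\pm1\}$, and so is linear in $\xi_i$. Thus $\Gamma_1(\xi)=(\xi,M\xi)$ for some $d\times n$ matrix $M$. The same construction for $K'$ yields $(\xi,-M'\xi)$.

Define norms on $\mathbb R^n$ by $\alpha(v)=\|(v,Mv)\|_K$ and $\beta(v)=\|(v,-M'v)\|_{K'}$. Put $H=I-M^{\top}M'$. By (9) and Lemma 7, there is $\kappa\lesssim\ln^2n$ such that

$$|v^{\top}Hv'|\le\Delta\,\alpha(v)\beta(v')\quad(v,v'\in\mathbb R^n),\qquad\mathbb E\alpha(\xi)^2\le\kappa^2,\qquad\mathbb E\beta(\xi)^2\le\kappa^2. \tag{10}$$

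*Step 2: a witness of low rank.* Let $Q$ be the orthogonal projection onto $\ker M'$. Then $HQ=Q$, so in the entrywise inner product

$$\langle H,Q\rangle=\operatorname{tr}Q\ge n/2. \tag{11}$$

Write $Q=Q'+Z$, where $Q'$ retains exactly the entries of absolute value above $\sqrt p$. We bound the two contributions to (11) separately. This is needed because (10) controls $\alpha$ and $\beta$ only on average.

*Step 3: large entries.* Rows and columns of $Q$ have length at most $1$. Hence all absolute row and column sums of $\sqrt p\,Q'$ are at most $1$. The absolute values of such a matrix are dominated by a doubly stochastic matrix. By Birkhoff's theorem, $\sqrt p\,Q'$ is therefore a convex combination of signed permutation matrices.

For each such matrix $\Pi$, the vector $\Pi\xi$ has the same law as $\xi$. By (10) and Cauchy–Schwarz,

$$p\langle H,\Pi\rangle=\mathbb E\big[(\Pi\xi)^{\top}H\xi\big]\le\Delta\kappa^2 .$$

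Consequently,

$$\langle H,Q'\rangle\le p^{-3/2}\Delta\kappa^2. \tag{12}$$

The same representation gives $\|Q'\|\le p^{-1/2}$, so $Z$ satisfies the assumptions of Lemma 8.

*Step 4: small entries.* Take $\Sigma,\Sigma'$ as in Lemma 8, and put $B=\Sigma Z\Sigma'$. Let $\zeta$ be a vector of independent fair signs, and define

$$a(\Sigma)^2=\mathbb E_\zeta\,\alpha(\Sigma\zeta)^2,\qquad b(\Sigma')^2=\mathbb E_\zeta\,\beta(\Sigma'\zeta)^2 .$$

Both have mean at most $\kappa^2$, because $\Sigma\zeta$ and $\Sigma'\zeta$ are distributed as $\xi$.

Fix $\Sigma,\Sigma'$, and let $\gamma$ be a standard Gaussian vector. Then

$$\mathbb E\alpha(B\zeta)^2\le\frac\pi2\,\mathbb E\alpha(B\gamma)^2\le\frac\pi2\|B\|^2\,\mathbb E\alpha(\Sigma\gamma)^2\lesssim\|B\|^2a(\Sigma)^2\ln n. \tag{13}$$

The first inequality is Jensen's, conditional on the signs of $\gamma$. For the second, $BB^{\top}\preceq\|B\|^2\Sigma$. Thus $\|B\|\Sigma\gamma$ is distributed as $B\gamma$ plus an independent centered Gaussian vector, and Jensen's inequality applies again. For the third, condition on the absolute values of $\gamma$. Convexity bounds the conditional mean of $\alpha(\Sigma\gamma)^2$ by $\|\gamma\|_\infty^2a(\Sigma)^2$, and $\mathbb E\|\gamma\|_\infty^2\lesssim\ln n$.

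Since $B\Sigma'=B$, (10) and (13) give

$$\langle H,B\rangle=\mathbb E_\zeta\big[(B\zeta)^{\top}H\Sigma'\zeta\big]\lesssim\Delta\sqrt{\ln n}\;\|B\|\,a(\Sigma)\,b(\Sigma').$$

Now average over $\Sigma,\Sigma'$. We have $\mathbb EB=p^2Z$, and independence gives $\mathbb E[a^2b^2]\le\kappa^4$. By Cauchy–Schwarz and Lemma 8,

$$\langle H,Z\rangle\lesssim p^{-3/2}\Delta\kappa^2\ln^{3/2}n. \tag{14}$$

Combining (11), (12) and (14) yields $n\lesssim p^{-3/2}\Delta\ln^{11/2}n$. Since $np^{3/2}=s\sqrt{s/n}$, the theorem follows. □

**Theorem 4** (Lower bound for all distributions) *Let $m\ge1$, and suppose $n=\max(s,2m+2)\le k$. For every regression scheme of length $m$, there is a distribution with $|Y|\le s$ and $R^*>0$ on which the ideal risk is at least*

$$\Big(1+\frac{c}{2\ln^6n}\sqrt{\frac sn}\Big)R^*.$$

*Proof* Apply Theorem 3 to the matrix of Lemma 6, and use $R^*\le s$. □

We can now combine the bounds. Let $m_{\rm each}$ be the least length such that every $s$-sparse distribution has a binary scheme of that length with ideal risk at most $(1+\varepsilon)R^*$. Let $m_{\rm all}$ be the least length of a single binary scheme that achieves this for all of them.

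**Theorem 5** (The price of compression) *For $0<\varepsilon\le1/16$,*

$$m_{\rm each}=\tilde\Theta\big(\min\{k,s/\varepsilon\}\big),\qquad m_{\rm all}=\tilde\Theta\big(\min\{k,s/\varepsilon^2\}\big).$$

*Both orders are attained by unweighted classification of linear threshold functions of the labels.*

*Proof* BR has length $k$ and ideal risk $R^*$. With Theorem 1, this gives both upper bounds.

For the first lower bound, use Theorem 2 with $n=\min\{\lceil1/(8\varepsilon)\rceil-1,\lfloor k/s\rfloor\}$. In particular, $m_{\rm all}\ge m_{\rm each}=\Omega(s)$.

For $m=m_{\rm all}$, the number $n$ in Theorem 4 is therefore $O(m)$. If $n>k$, then $m=\Omega(k)$. Otherwise Theorem 4 gives $m=\Omega\big(s/(\varepsilon^2\ln^{12}k)\big)$. □

## 5 Discussion

### 5.1 Consequences for multi-label learning

Theorem 5 supports the architecture of Zhou et al.: thresholded projections, independently trained classifiers and a combinatorial decoder achieve nearly the best worst-case compression. No assumption on label dependence is needed. Proposition 1 shows, however, that for ordinary classification the aim of balancing the labels conflicts with approaching the Bayes risk.

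### 5.2 Comparison with compressed sensing

One-bit compressed sensing recovers a vector from the signs of its projections (see Acharya et al. 2017). An optimal classifier instead compares the conditional *median* of a projection with a threshold. Medians are not linear in the label probabilities, so sparse recovery theorems do not apply directly. Inequality (6) takes the place of linearity.

Theorem 3 also limits nonlinear dimension reduction. A map of $\mathcal Y$ into $\mathbb R^{\lfloor n/2\rfloor}$ that preserves squared distances within $1\pm\varepsilon$ preserves inner products within $2\varepsilon s$, after the image of $\emptyset$ is moved to the origin. Thus $\varepsilon=\Omega(\sqrt{s/n}/\ln^6n)$, which random linear projections match up to logarithms. Larsen and Nelson (2017) proved the Johnson–Lindenstrauss lemma optimal for a worst-case point set. The present bound concerns the specific set of all sparse binary vectors.

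### 5.3 Scope of the bounds

The constants in Theorem 1 are large, and we make no empirical claim. Like any regret reduction, it does not assert that a restricted model, such as a linear classifier, can achieve small binary regret.

The lower bounds concern targets that depend only on the labelset, and decoders that see only the predictions of these targets. They do not cover adaptively constructed targets, joint surrogate losses, or real-valued embeddings fitted to the distribution.

## 6 Conclusion

We have given a regret bound for compressed labeling with suitably chosen projections, and matched it by lower bounds for much larger classes of encoders. Up to logarithmic factors, $m$ classifiers incur relative excess Hamming risk $s/m$ on a given distribution, and $\sqrt{s/m}$ uniformly over distributions, for $m$ between $s$ and $k$. The exact logarithmic factors remain open. So does the corresponding trade-off for labelsets built from a small dictionary, such as the distilled labelsets of Zhou et al.
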